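\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ol}{\overline}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof Of The Double-Shift Theorem For A Nonsymmetric
Algebraic Riccati Equation From Transport Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the critical case of the nonsymmetric algebraic Riccati
equation of transport theory. Chiang and Lin showed that a double shift with
parameters in an explicit triangle yields a nonsingular M-matrix with real,
interlacing eigenvalues and leaves the minimal nonnegative solution unchanged.
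The doubling algorithm for the shifted equation is therefore well defined and
quadratically convergent. We give a simpler proof on the whole triangle. The
eigenvalues are located by evaluating the shifted secular function at the zeros
of the unshifted one and at one further point. The two minimal solutions are
identified by a scalar identity. The interlacing is strict except for one choice
of the shifts in dimension one, where a double eigenvalue occurs.
\end{abstract}

\section{Introduction}
Transport theory leads to the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{nare}
\cR(X):=XCX-XD-AX+B=0
\end{equation}
with the $n\times n$ coefficients
\begin{equation}\label{coef}
A=\Delta-eq^\top,\quad B=ee^\top,\quad C=qq^\top,\quad D=\Gamma-qe^\top .
\end{equation}
Here $e$ is the vector of ones and
\[
q_i=\frac{c_i}{2\omega_i},\qquad
\Delta=\diag\Big(\frac1{c\omega_i(1+\alpha)}\Big),\qquad
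\Gamma=\diag\Big(\frac1{c\omega_i(1-\alpha)}\Big).
\]
The data are $c\in(0,1]$, $\alpha\in[0,1)$, nodes
$1>\omega_1>\dots>\omega_n>0$, and positive weights $c_i$ with sum one. Juang and
Lin~\cite{JL} describe the model and prove that \eqref{nare} has an entrywise
minimal nonnegative solution, which we call $X$. Two block matrices accompany the
equation:
\begin{equation}\label{MH}
M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},\qquad H=JM,
\qquad\text{where } J=\diag(I_n,-I_n).
\end{equation}

One family of methods for computing $X$ consists of inexpensive vector
iterations, beginning with that of Lu~\cite{Lu}. They converge linearly, and only
sublinearly in the \emph{critical case} $(\alpha,c)=(0,1)$, where zero is a double
eigenvalue of $H$; see~\cite{GL}.

A second family contains Newton's method and the structure-preserving doubling
algorithm (SDA) of~\cite{GLX}. The convergence of the SDA is normally quadratic,
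but becomes linear in the critical case~\cite{CCG}. Guo, Iannazzo and
Meini~\cite{GIM} accelerate it by shifting one or both zero eigenvalues of $H$.
Shifts adapted to the structure \eqref{coef} appear in~\cite{BIP,BMP}. In general
a shift may destroy the M-matrix property, and with it the guarantee that the SDA
does not break down \cite[Section~3.1]{IP}.

Chiang and Lin \cite[Theorems~3.7 and~3.8]{CL} settled this issue for the double
shift \eqref{shift} below, in the critical case and for shifts $\eta>0>\xi$ with
$\eta-\xi\le1/\omega_1$. Their theorem has two parts. First, the shifted matrix
$\ol M$ is a nonsingular M-matrix, with two eigenvalues between any two consecutive
numbers in the list $0,1/\omega_1,\dots,1/\omega_n$. Second, the shifted equation
has the same minimal nonnegative solution $X$, and the shift replaces the zero
eigenvalue of $D-CX$ by $\eta$. Theirs is the only earlier proof that we know.

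We prove both parts for the same range of shifts. From~\cite{CL} we keep the plan
of counting sign changes of a secular function, and the formula for the shifted
residual. The two main steps are replaced.
\begin{itemize}
\item In \cite[Lemma~3.6]{CL}, a sign change between two poles is found by
prescribing the value $4\omega_1^2/(\omega_k\omega_{k+1})$ for an auxiliary
function, distinguishing two cases, and estimating a split sum term by term. We
evaluate the secular function at the eigenvalue $\mu_k$ of $M$ between these poles.
Its value there is exactly $\eta\xi\mu_k^{-1}\sum_ic_i\omega_i<0$, so nothing has to
be estimated. This also shows that $\mu_k$ separates the two shifted eigenvalues.
\item In~\cite{CL}, the minimal solutions are identified through the general
theory of critical M-matrix equations, the spectrum of the shifted matrix $\ol H$,
and uniqueness of an invariant subspace. We multiply the equation on both sides by
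one positive vector. The resulting identity \eqref{scalar} replaces all three
ingredients.
\end{itemize}
Besides the existence of $X$, the only Riccati theory that we quote is the
standard theory for nonsingular M-matrices, and no result of~\cite{CL} is assumed.
We also make a small correction: for $n=1$ and $\eta=-\xi=1/(2\omega_1)$ the two
eigenvalues of $\ol M$ coincide, so one strict inequality in
\cite[Theorem~3.7]{CL} fails at that point.

Section~2 states the quoted results and derives two identities for the unshifted
problem. Section~3 proves the double-shift theorem, and Section~4 concludes.

\section{Preliminaries}
This section collects what is needed about M-matrices, the SDA and the critical
equation. Inequalities between matrices are entrywise, $\sigma$ denotes the
spectrum, and $\rho$ the spectral radius.

\subsection{Definition and Theorems}
\begin{definition}
A \emph{Z-matrix} is a real square matrix with no positive entry off the diagonal.
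It is a \emph{nonsingular M-matrix} if it equals $tI-N$ for some $N\ge0$ and
$t>\rho(N)$.
\end{definition}

Every Z-matrix has the form $tI-N$ with $N\ge0$, and $t-\rho(N)$ is one of its
eigenvalues by the Perron--Frobenius theorem. Hence a Z-matrix whose real
eigenvalues are all positive is a nonsingular M-matrix. We compute eigenvalues
with the determinant formula
\begin{equation}\label{det}
\det(K+UV^\top)=\det K\,\det(I+V^\top K^{-1}U),\qquad K\text{ invertible}.
\end{equation}

\begin{theorem}[\cite{Guo01}]\label{exist}
Let $A,B,C,D$ be any real $n\times n$ matrices for which the block matrix $M$ in
\eqref{MH} is a nonsingular M-matrix. Then \eqref{nare} has a minimal nonnegative
solution $X$, the dual equation $YBY-YA-DY+C=0$ has a minimal nonnegative solution
$Y$, and $D-CX$ and $A-BY$ are nonsingular M-matrices.
\end{theorem}

\subsection{SDA Algorithm}
Let $\gamma>0$ be at least as large as every diagonal entry of $A$ and $D$. Put
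$A_\gamma=A+\gamma I$, $D_\gamma=D+\gamma I$,
$W_\gamma=A_\gamma-BD_\gamma^{-1}C$ and $V_\gamma=D_\gamma-CA_\gamma^{-1}B$. The SDA
is the recursion
\begin{align*}
E_0&=I-2\gamma V_\gamma^{-1},& E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,\\
F_0&=I-2\gamma W_\gamma^{-1},& F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,\\
G_0&=2\gamma D_\gamma^{-1}CW_\gamma^{-1},& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
H_0&=2\gamma W_\gamma^{-1}BD_\gamma^{-1},& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{align*}
Write $\rho_\gamma(K)=\rho\big((K+\gamma I)^{-1}(K-\gamma I)\big)$. The next result
is from \cite[Theorems~3.1 and~4.1]{GLX}; for the smallest admissible $\gamma$, see
\cite[Section~4]{Guo13}.

\begin{theorem}\label{sda}
Under the hypothesis of Theorem~\ref{exist}, all the inverses in the SDA exist,
and both $\limsup_k\|H_k-X\|^{1/2^k}$ and $\limsup_k\|G_k-Y\|^{1/2^k}$ are at most
$\rho_\gamma(D-CX)\,\rho_\gamma(A-BY)<1$.
\end{theorem}

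\subsection{The Critical Case}
From now on the coefficients are \eqref{coef} with $(\alpha,c)=(0,1)$. Thus
\[
\Delta=\Gamma=\diag(d_1,\dots,d_n),\qquad d_i=1/\omega_i,\qquad 0<d_1<\dots<d_n .
\]
The first identity concerns the functions
\[
a(\lambda)=\sum_{i=1}^n\frac{c_i}{1-\lambda\omega_i},\qquad
b(\lambda)=\sum_{i=1}^n\frac{c_i\omega_i^2}{1-\lambda\omega_i}.
\]
With $m=\sum_ic_i\omega_i>0$, it reads
\begin{equation}\label{ab}
a(\lambda)-\lambda^2b(\lambda)=\sum_{i=1}^nc_i(1+\lambda\omega_i)=1+m\lambda .
\end{equation}
An equivalent formula is recorded in \cite[Lemma~3.5]{CL}. The function $a$
increases strictly from $1$ to $+\infty$ on $(0,d_1)$, and from $-\infty$ to
$+\infty$ on each $(d_k,d_{k+1})$. So there are unique points
\begin{equation}\label{points}
\tau\in(0,d_1)\ \text{ with } a(\tau)=2,\qquad
\mu_k\in(d_k,d_{k+1})\ \text{ with } a(\mu_k)=1\quad(1\le k<n).
\end{equation}

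The second identity concerns the positive vectors
\[
v_1=\Gamma^{-1}q=\tfrac12[c_1,\dots,c_n]^\top,\qquad
v_2=\Gamma^{-1}e=[\omega_1,\dots,\omega_n]^\top .
\]
For every $n\times n$ matrix $Z$ we have
\begin{equation}\label{R}
\cR(Z)=(e+Zq)(e^\top+q^\top Z)-\Gamma Z-Z\Gamma .
\end{equation}
Since $\Gamma v_1=q$ and $e^\top v_1=\frac12$, it follows that
\begin{equation}\label{scalar}
v_1^\top\cR(Z)v_1=\big(v_1^\top Zq-\tfrac12\big)\big(q^\top Zv_1-\tfrac12\big).
\end{equation}
This is a matrix form of the classical computation of the zeroth moment of
Chandrasekhar's $H$-function~\cite{Ch}. It gives a direct proof of the following
known facts (see \cite{Guo01,GIM}).

\begin{lemma}\label{Xv}
The minimal nonnegative solution satisfies $X=X^\top$, $q^\top Xv_1=\frac12$ and
$Xv_1=v_2$.
\end{lemma}
\begin{proof}
By \eqref{R}, $X^\top$ is also a nonnegative solution. Hence $X\le X^\top$, and
transposing gives equality. Now \eqref{scalar} becomes
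$(q^\top Xv_1-\frac12)^2=0$. Therefore $(e^\top+q^\top X)v_1=1$, and \eqref{R} gives
$0=\cR(X)v_1=e-\Gamma Xv_1$.
\end{proof}

\section{Properties of the Shifted NARE}
We first locate the eigenvalues of the shifted block matrix and then compare the
minimal solutions. The double shift of~\cite{CL} is
\begin{equation}\label{shift}
\ol H=H+\eta vr^\top+\xi su^\top
=\begin{bmatrix}\ol D&-\ol C\\ \ol B&-\ol A\end{bmatrix},\qquad \ol M=J\ol H,
\end{equation}
where
\[
v=\begin{bmatrix}v_1\\v_2\end{bmatrix},\quad
u=\begin{bmatrix}v_2\\-v_1\end{bmatrix},\quad
r=\begin{bmatrix}e\\q\end{bmatrix},\quad
s=\begin{bmatrix}q\\-e\end{bmatrix}.
\]
The shifted NARE is
\begin{equation}\label{snare}
\ol{\cR}(Z):=Z\ol CZ-Z\ol D-\ol AZ+\ol B=0,
\end{equation}
and the parameter set of~\cite{CL} is the triangle
\[
\Omega=\{(\eta,\xi):\ \eta>0>\xi,\ \ \eta-\xi\le1/\omega_1\}.
\]

\subsection{Spectrum Analysis}
Let $\Lambda=\diag(\Gamma,\Gamma)$. Since $M=\Lambda-Jsr^\top$, we have
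\begin{equation}\label{rank2}
\ol M=\Lambda+\begin{bmatrix}\eta Jv-Js&\ \xi Js\end{bmatrix}
\begin{bmatrix}r&u\end{bmatrix}^\top .
\end{equation}

\begin{lemma}\label{Z}
Let $\eta>0>\xi$. Then $\ol M$ is a Z-matrix exactly when $(\eta,\xi)\in\Omega$.
\end{lemma}
\begin{proof}
By \eqref{rank2}, the $(i,j)$ entries of the four blocks of $\Lambda-\ol M$ are
\[
\begin{bmatrix}
q_i(1-\eta\omega_i-\xi\omega_j)&q_iq_j(1-\eta\omega_i+\xi\omega_j)\\
1+\eta\omega_i-\xi\omega_j&q_j(1+\eta\omega_i+\xi\omega_j)
\end{bmatrix}.
\]
Each factor $1\pm\eta\omega_i\pm\xi\omega_j$ is at least $1-(\eta-\xi)\omega_1$, and
this value occurs in the upper right block for $i=j=1$.
\end{proof}

\begin{lemma}\label{secular}
Let $\eta,\xi$ be real and $\kappa=-\eta\xi$. For
$\lambda\notin\{d_1,\dots,d_n\}$,
\[
\det(\ol M-\lambda I)=f(\lambda)\prod_{i=1}^n(d_i-\lambda)^2,
\qquad\text{where } f=1-a+\kappa ab .
\]
\end{lemma}
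\begin{proof}
Put $T=(\Gamma-\lambda I)^{-1}=\diag\big(\omega_i/(1-\lambda\omega_i)\big)$. Then
$e^\top Tv_1=q^\top Tv_2$, so
\[
\begin{bmatrix}r&u\end{bmatrix}^\top(\Lambda-\lambda I)^{-1}
\begin{bmatrix}Js&Jv\end{bmatrix}
=\begin{bmatrix}2e^\top Tq&0\\0&2v_1^\top Tv_2\end{bmatrix}
=\begin{bmatrix}a&0\\0&b\end{bmatrix}.
\]
Applying \eqref{det} to \eqref{rank2} gives
\[
\frac{\det(\ol M-\lambda I)}{\det(\Lambda-\lambda I)}
=\det\begin{bmatrix}1-a&\xi a\\ \eta b&1\end{bmatrix}=f .\qedhere
\]
\end{proof}

Taking $\eta=\xi=0$ shows that the points $\mu_k$ in \eqref{points} are eigenvalues
of $M$. They are the test points for the first part of the theorem.\footnote{In the
notation of~\cite{CL}, $f=-(g_1+\eta\xi g_2g_3)$. The extra factor $\lambda$ in front
of $g_1$ in \cite[(3.18)]{CL} is a misprint.}

\begin{theorem}\label{main1}
Let $(\alpha,c)=(0,1)$ and $(\eta,\xi)\in\Omega$. Then $\ol M$ is a nonsingular
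M-matrix with real eigenvalues. If $n=1$ and $\eta=-\xi=1/(2\omega_1)$, both
eigenvalues equal $1/(2\omega_1)$. In every other case they satisfy
\begin{equation}\label{interlace}
0<\ol\lambda_1<\ol\lambda_2<\frac1{\omega_1},\qquad
\frac1{\omega_k}<\ol\lambda_{2k+1}<\mu_k<\ol\lambda_{2k+2}<\frac1{\omega_{k+1}}
\quad(1\le k<n).
\end{equation}
\end{theorem}
\begin{proof}
Since $\kappa>0$, we have $f(0)=\kappa b(0)>0$. Also $f\to+\infty$ on both sides of
each $d_i$, because $(1-\lambda\omega_i)^2f(\lambda)\to\kappa c_i^2\omega_i^2>0$ as
$\lambda\to d_i$.

At $\mu_k$ we have $a=1$, so \eqref{ab} gives
\begin{equation}\label{key}
f(\mu_k)=\kappa\,b(\mu_k)=-\frac{\kappa m}{\mu_k}<0 .
\end{equation}
At $\tau$ all terms of $a$ are positive, so
$b(\tau)\le\omega_1^2a(\tau)=2\omega_1^2$. As
$4\kappa\le(\eta-\xi)^2\le\omega_1^{-2}$,
\begin{equation}\label{first}
f(\tau)=2\kappa\,b(\tau)-1\le4\kappa\omega_1^2-1\le0 .
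\end{equation}
The first inequality is strict unless $n=1$, and the second is strict unless
$\eta=-\xi=1/(2\omega_1)$. If both are equalities, then $f=(1-a/2)^2$ and
$\det(\ol M-\lambda I)=(\lambda-d_1/2)^2$. Otherwise $f$ has a zero on each side of
$\tau$ in $(0,d_1)$, and on each side of $\mu_k$ in $(d_k,d_{k+1})$. These $2n$ zeros
exhaust the spectrum of $\ol M$, which proves \eqref{interlace}.

In either case all eigenvalues are positive. By Lemma~\ref{Z}, $\ol M$ is a
Z-matrix, and hence a nonsingular M-matrix.
\end{proof}

\subsection{The Minimal Solution}
We have $\ol{\cR}(Z)=[-Z\ \ I]\,\ol H\,[I\ \ Z^\top]^\top$. Substituting
\eqref{shift} gives, as in \cite[(3.27)]{CL},
\begin{equation}\label{res}
\ol{\cR}(Z)=\cR(Z)+\eta(v_2-Zv_1)(e^\top+q^\top Z)
-\xi(e+Zq)(v_2^\top-v_1^\top Z).
\end{equation}
Combining this with \eqref{scalar} yields the second part of the theorem.

\begin{theorem}\label{main2}
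Let $(\alpha,c)=(0,1)$ and $(\eta,\xi)\in\Omega$. Then the minimal nonnegative
solution $\ol X$ of \eqref{snare} exists and equals $X$. Moreover,
\[
\sigma(\ol D-\ol CX)=\{\eta,\lambda_2,\dots,\lambda_n\},
\]
where $\lambda_2,\dots,\lambda_n$ are the positive eigenvalues of $H$.
\end{theorem}
\begin{proof}
The solution $\ol X$ exists by Theorems~\ref{exist} and~\ref{main1}.
Lemma~\ref{Xv} and \eqref{res} give $\ol{\cR}(X)=0$, so $P=X-\ol X\ge0$. Take
$Z=\ol X$ in \eqref{res}, and multiply by $v_1^\top$ on the left and by $v_1$ on the
right. By \eqref{scalar} and Lemma~\ref{Xv},
\[
0=(v_1^\top Pq)(q^\top Pv_1)
+(v_1^\top Pv_1)\Big[\eta\big(\tfrac12+q^\top\ol Xv_1\big)
-\xi\big(\tfrac12+v_1^\top\ol Xq\big)\Big].
\]
Both summands are nonnegative and the bracket is positive. Thus
$v_1^\top Pv_1=0$, and $v_1>0$ forces $P=0$.

For the spectrum, put $h=e+Xq$ and $\beta_i=c_ih_i/2>0$. By Lemma~\ref{Xv},
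$\sum_i\beta_i=h^\top v_1=1$ and
\[
\ol D-\ol CX=\Gamma-qh^\top+\eta v_1h^\top+\xi q(v_2^\top-v_1^\top X)
=\Gamma-(\Gamma-\eta I)v_1h^\top .
\]
Hence \eqref{det} gives, for all real $\eta$ and $\xi$,
\[
\det(\ol D-\ol CX-\lambda I)
=\Big(1-\sum_i\beta_i\frac{d_i-\eta}{d_i-\lambda}\Big)\prod_j(d_j-\lambda)
=(\eta-\lambda)\,p(\lambda),
\]
where $p(\lambda)=\sum_i\beta_i\prod_{j\ne i}(d_j-\lambda)$. The values $p(d_i)$
alternate in sign, so the $n-1$ roots of $p$ are positive. Finally, since
$\cR(X)=0$ and $A-XC=(D-CX)^\top$,
\[
\begin{bmatrix}I&0\\-X&I\end{bmatrix}H\begin{bmatrix}I&0\\X&I\end{bmatrix}
=\begin{bmatrix}D-CX&-C\\0&-(D-CX)^\top\end{bmatrix}.
\]
By the case $\eta=\xi=0$, the eigenvalues of $D-CX$ are $0$ and the roots of $p$.
These roots are therefore exactly the positive eigenvalues of $H$.
\end{proof}

Theorem~\ref{sda} now applies to the shifted coefficients, with $\ol X=X$.

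\begin{corollary}
Let $(\alpha,c)=(0,1)$ and $(\eta,\xi)\in\Omega$, and let $\gamma$ be at least as
large as every diagonal entry of $\ol M$. Then the SDA for \eqref{snare} does not
break down, and $H_k$ converges quadratically to $X$:
\[
\limsup_{k\to\infty}\|H_k-X\|^{1/2^k}
\le\rho_\gamma(\ol D-\ol CX)\,\rho_\gamma(\ol A-\ol B\,\ol Y)<1 ,
\]
where $\ol Y$ is the minimal nonnegative solution of the dual of \eqref{snare}.
\end{corollary}

\section{Conclusion}
For the critical transport equation and shifts in $\Omega$, the theorem of Chiang
and Lin rests on two elementary identities. Identity \eqref{ab} gives the exact
value \eqref{key}, which locates $2n-2$ eigenvalues of $\ol M$ using only
$\eta\xi<0$. Identity \eqref{scalar} shows both that $X$ solves the shifted equation
and that no smaller nonnegative matrix does. The bound $\eta-\xi\le1/\omega_1$ enters
in just two places, the sign pattern in Lemma~\ref{Z} and the inequality
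\eqref{first} for the two remaining eigenvalues.

\end{document}
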